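# What One-Step State Ratios Can Certify: Minimax Limits of Conservative State Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative State Value Estimation (CSVE; Chen et al., 2023) seeks lower bounds on expected state values by comparing the data distribution $d_u$ with the distribution $d$ reached after one step of the target policy. We determine how tight any algorithm can make such a bound, in the worst case over problems with a given law of the ratio $d/d_u$. We assume i.i.d. transitions from an arbitrary $d_u$, rewards and values in $[-1,1]$, finitely many policies with known bounded action weights, and a finite class containing their value functions. The minimax gap and the minimax regret equal, up to universal constants, one explicit functional of the iterated Lorenz curve of $d/d_u$. The lower bound holds even if the dynamics are known. A rank test on temporal-difference errors attains it without a model, Bellman completeness or a density-ratio class.

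One consequence is a threshold. Suppose that values are averaged over $d_u$, that $\chi^2(d\|d_u)\le\kappa\le H^{-2}$, and that the effective horizon is $H\ge2$. Accuracy $O(\kappa H^2)$ needs only polynomially many samples, while accuracy smaller by a universal factor needs at least $2^{2^H}$.

## 1 Introduction

Offline reinforcement learning (RL) must judge policies that it cannot run. A policy may lead to states that the data barely cover, and an optimizer will exploit any overestimate there. Conservative methods such as CQL [2] and COMBO [3] therefore aim at lower bounds on values.

Chen et al. [1] proposed CSVE, which makes three choices. It works with state values. It asks for a lower bound only in expectation over states. Its practical algorithm detects distribution shift by looking one step beyond the dataset, which amounts to the penalty $d/d_u-1$. Its stated advantage is a tighter bound. This raises a question: how tight can a valid bound be when the one-step ratio is all that is assumed about the dynamics?

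Existing theory gives partial answers. Analyses of least-squares methods use a one-step bound $C$ only when $\gamma^2C<1$ [5, 6]. The general theory of evaluation with a realizable value class leaves a polynomial gap between its upper and lower bounds [9].

We answer the question for every law of the ratio, under the boundedness and realizability conditions of Assumption 2.1. Our contributions are:

- **A lower bound for all algorithms.** An explicit quantity $\mathcal K$, computed from the Lorenz curves of the one-step and evaluation distributions, bounds the conservative gap and the regret from below. This holds even with known dynamics.
- **A matching estimator.** It is conservative with no condition on state coverage. Its gap matches the lower bound up to a universal constant, jointly in the curves, horizon, action weights, class sizes and sample size. If the curves are unknown, $O(\log n)$ is added to the logarithm of the class sizes.
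- **Sharp rates.** For fixed $\gamma$ and $C$ with $\gamma^2C>1$, the condition $d\le Cd_u$ gives the rate $n^{-\ln(1/\gamma)/\ln C}$ for values averaged over $d_u$. A bound on $\chi^2(d\|d_u)$, the quantity that sets the penalty factor in [1], gives only a power of $1/\log n$.

## 2 Preliminaries

**Offline Reinforcement Learning.** Consider an MDP with a standard Borel state space $\mathcal S$, finitely many actions and random rewards in $[-1,1]$. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. A policy $\pi$ has transition operator $P^\pi$, Bellman operator $\mathcal B^\pi$ and value $V^\pi$. For an evaluation distribution $\rho$, let $J(\pi)=\mathbb E_\rho V^\pi$.

The data are $n$ i.i.d. transitions $(s_i,a_i,r_i,s_i')$ with $s_i\sim d_u$ and $a_i\sim\pi_\beta(\cdot|s_i)$. The distribution $d_u$ is arbitrary.

**Assumption 2.1.** The learner knows $\gamma$, $\rho$, $\pi_\beta$, a number $B$, a finite class $\Pi$ of stationary policies, and a finite class $\mathcal F$ of functions $\mathcal S\to[-1,1]$. Every $\pi\in\Pi$ satisfies $\pi\le B\pi_\beta$ and $V^\pi\in\mathcal F$.

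**Conservative State Value Estimation.** At the population level, CSVE iterates
$$
\hat V^{k+1}\in\arg\min_V\ \tfrac12\mathbb E_{d_u}\big[(\mathcal B^\pi\hat V^k-V)^2\big]+\alpha\big(\mathbb E_dV-\mathbb E_{d_u}V\big).\tag{1}
$$
With an exact model, its practical choice is $d=d_uP^\pi$. Without function approximation, (1) subtracts $\alpha(d/d_u-1)$ from the reward. The mean of this penalty under $d$ is $\alpha\chi^2(d\|d_u)$.

**Lorenz Curves.** A *profile* is a continuous, concave, nondecreasing map $\Lambda:[0,1]\to[0,1]$ with $\Lambda(0)=0$ and $\Lambda(1)=1$. Write $\nu\preceq\Lambda$ if $\nu(E)\le\Lambda(d_u(E))$ for every measurable set $E$.

Let $h^*$ be the nonincreasing rearrangement on $[0,1]$ of a function $h$ under $d_u$. Every $\nu\ll d_u$ satisfies $\nu\preceq\Lambda_\nu$ for its *Lorenz curve* $\Lambda_\nu(q)=\int_0^q(\nu/d_u)^*$. This curve carries the same information as the law of the ratio. For example, $d\le Cd_u$ is equivalent to $d\preceq\min(Cq,1)$.

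## 3 Limits of Conservative State Value Estimation

Fix a profile $\Lambda_0$ for $\rho$ and a profile $\Lambda$ for $d_uP^\pi$. With $\Lambda^t$ denoting $t$-fold composition, define
$$
G=(1-\gamma)\sum_{t\ge0}\gamma^t\,\Lambda_0\circ\Lambda^t,\qquad\text{so that}\qquad G=(1-\gamma)\Lambda_0+\gamma\,G\circ\Lambda.\tag{2}
$$
This is again a profile. It bounds the discounted occupancy of any set of data mass $q$. Let $g$ be its right derivative, and put
$$
\boxed{\ \mathcal K(\tau)=\Big(G(\tau)^2+\tau\int_\tau^1g(q)^2\,dq\Big)^{1/2}\ }\tag{3}
$$
for $0<\tau\le1$, with $\mathcal K(\tau)=1$ for $\tau>1$. The first term accounts for states too rare to learn about. The second accounts for noise on the remaining states. All proofs are in Appendix A.

### 3.1 Lower and Upper Bounds for Evaluation

**Theorem 3.1 (Lower bound).** Fix profiles $\Lambda_0,\Lambda$, a discount $\gamma$, a number $B\ge2$ and integers $m,n\ge1$. Let $\tau=\min(1,BH^2m/n)$. There is a family of problems, differing only in their rewards, such that:

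- Assumption 2.1 holds with $|\Pi|=|\mathcal F|=2^m$;
- $\rho$ has Lorenz curve $\Lambda_0$, and $d_uP^\pi$ has Lorenz curve $\Lambda$ for every $\pi$.

For every estimator $\hat J$, even one given $d_u$ and the dynamics, the following hold.

(a) On some problem in the family, the statement "$0\le J(\pi)-\hat J(\pi)<\mathcal K(\tau)/16$ for all $\pi\in\Pi$" fails with probability at least $1/7$.

(b) If $m=1$ and $\pi\in\Pi$ is fixed, then on some problem $|J(\pi)-\hat J(\pi)|\ge\mathcal K(\tau)/4$ with probability at least $1/4$.

**Theorem 3.2 (Upper bound).** Let Assumption 2.1 hold and let $\delta\in(0,1)$. Let $\Pi_0\subseteq\Pi$ be a possibly empty set such that $\rho\preceq\Lambda_0$ and $d_uP^\pi\preceq\Lambda_\pi$ for each $\pi\in\Pi_0$. Define $\mathcal K_\pi$ from $(\Lambda_0,\Lambda_\pi)$. With probability at least $1-\delta$, the estimator of Section 4 satisfies
$$
\hat J(\pi)\le J(\pi)\quad\forall\pi\in\Pi,\qquad J(\pi)-\hat J(\pi)\le45\,\mathcal K_\pi\!\left(\frac{BH^2\ell}{n}\right)\quad\forall\pi\in\Pi_0 .
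$$
Here $\ell=\ell_0:=\ln(6|\Pi||\mathcal F|/\delta)$ if the estimator is given $\Pi_0$ and the profiles. Otherwise $\ell=\ell_0+4\ln(4n)$.

The *minimax gap* $\varepsilon^*$ of a class of problems is the infimum of those $\varepsilon$ for which some estimator achieves
$$
0\le J(\pi)-\hat J(\pi)\le\varepsilon\quad\text{for all }\pi\in\Pi
$$
with probability at least $0.9$ on every problem in the class.

**Corollary 3.3.** Let $B\ge2$. Consider all problems satisfying Assumption 2.1 with $|\Pi|,|\mathcal F|\le2^m$, $\rho\preceq\Lambda_0$ and $d_uP^\pi\preceq\Lambda$ for every $\pi\in\Pi$. Then
$$
\tfrac1{16}\,\mathcal K(BH^2m/n)\ \le\ \varepsilon^*\ \le\ 111\,\mathcal K(BH^2m/n).
$$

**Remark 1.** Over this class, a perfect dynamics model improves the gap by at most a constant factor. Longer rollouts also have a limit. Suppose the learner receives exact $k$-step rollouts, with noiseless rewards, from every dataset state. On some problem, its error is still at least $\gamma^{k-1}G(1/(2n))$ with probability at least $1/4$.

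**Remark 2.** In [1], $d_u$ is the state distribution of the behavior policy. If $\Lambda'\le B/2$, Theorem 3.1 holds with $d_u$ stationary under $\pi_\beta$ and the Lorenz curve $\Lambda$ for every $\pi\in\Pi$. The data may then also be one trajectory. For other profiles, the same modification keeps the lower bound but gives up $\pi\le B\pi_\beta$.

**Remark 3.** We put rewards and values on the same scale. If rewards must instead lie in $[-1/H,1/H]$, Theorem 3.1 holds with $\tau=\min(1,Bm/n)$. The two bounds then agree in their dependence on $n$, but only up to a factor $O(H)$.

**Remark 4.** The proof of Theorem 3.2 also applies to the chain of state-action pairs, with realizable Q-functions and profiles on pairs. That version has $B=1$ and does not need $\pi_\beta$.

**Comparison with prior work:** The error terms in Theorems 3.2 and 3.3 of [1] involve visit counts, so they are uninformative when states do not repeat. Our bounds do not depend on the number of states.

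We do not use those two theorems, which need further hypotheses when $d$ is arbitrary. For example, take $d_u=(\frac12,\frac12)$ and $d=(1,0)$, and let $\pi$ send both states to the second. With no sampling error, the tabular fixed point of (1) satisfies $\hat V-V^\pi=\alpha H(2\gamma-1,\,1)$. For $\gamma>1/2$ and $\alpha>0$, it overestimates both values.

### 3.2 Policy Improvement

The same quantity governs policy optimization, including by methods that never form a conservative estimate.

**Theorem 3.4.** (a) On the event of Theorem 3.2, any $\hat\pi\in\arg\max_\Pi\hat J$ satisfies
$$
J(\hat\pi)\ge J(\pi)-45\,\mathcal K_\pi(BH^2\ell/n)\qquad\text{for all }\pi\in\Pi_0 .
$$
(b) Consider the family of Theorem 3.1 and any learner that outputs a Markov policy $\hat\pi$, not necessarily in $\Pi$. On some problem, $\max_\Pi J-J(\hat\pi)\ge\mathcal K(\tau)/16$ with probability at least $1/7$.

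Part (a) needs a one-step profile only for the comparator.

## 4 Methodology

The estimator tests each candidate value function against every other, and reports the lowest value among those that pass.

### 4.1 A Rank Test for Conservative Value Estimation

For $\pi\in\Pi$ and $f\in\mathcal F$, define the temporal-difference errors
$$
\xi_i=\frac{\pi(a_i|s_i)}{\pi_\beta(a_i|s_i)}\big(r_i+\gamma f(s_i')-f(s_i)\big).
$$
Given a rival $f'\in\mathcal F$, sort the data so that $(f'-f)(s_{(i)})$ is nonincreasing, breaking ties by index. Let
$$
\operatorname{score}_\pi(f,f')=\max_{v\in\mathcal W_\pi}\sum_{i=1}^n\big(v_i\xi_{(i)}-72Bv_i^2\big).\tag{4}
$$
Accept $f$ if $\operatorname{score}_\pi(f,f')\le\ell$ for every $f'$. Let $\hat J(\pi)$ be the least value of $\mathbb E_\rho f$ among accepted candidates, or $-1$ if there are none.

**Unknown Profiles.** Take
$$
\mathcal W_\pi=\mathcal W:=\{v:\ 1/(3B)\ge v_1\ge\dots\ge v_n\ge0\}.
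$$
The maximizer in (4) is a clipped isotonic regression, so each score takes $O(n\log n)$ operations.

**Known Profiles.** Let $\tau=BH^2\ell/n$. If $\pi\notin\Pi_0$ or $\tau\ge1$, take $\mathcal W_\pi=\{0\}$. Otherwise take $\mathcal W_\pi=\{v^\pi\}$, where, using the profiles of $\pi$,
$$
w=\min\Big(g,\frac{G(\tau)}\tau\Big),\qquad w_i=\int_{(i-1)/n}^{i/n}w,\qquad v_i^\pi=\frac{H\ell}{9\mathcal K(\tau)}\,w_i.\tag{5}
$$

### 4.2 Why Monotone Weights Suffice

Let $\Delta=V^\pi-f$. The Bellman residual of $f$ is $\Delta-\gamma P^\pi\Delta$. Weighting it by the occupancy ratio of $\pi$ gives $\mathbb E_\rho\Delta/H$, but that ratio is unknown and need not belong to any small class. The next lemma lets us use the *worst-case* ratio $g$ in its place, assigned to states in the order of $\Delta$.

**Lemma 4.1 (Rearrangement).** Suppose $\rho\preceq\Lambda_0$ and $d_uP^\pi\preceq\Lambda$. For $M>0$, let $w=\min(g,M)$ and $I(h)=\int_0^1wh^*$. Every measurable $\Delta:\mathcal S\to[-2,2]$ satisfies
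$$
\mathbb E_\rho\Delta\ \le\ H\big(I(\Delta)-\gamma I(P^\pi\Delta)\big)+2\int_0^1(g-w).
$$

The residual weighted by the rank of $\Delta$ is at least $I(\Delta)-\gamma I(P^\pi\Delta)$. The test tries this ranking because $V^\pi$ is one of the rivals.

### 4.3 Discussion of the Least-Squares Critic

Tuning $\alpha$ in (1) does not give the same guarantee. The following is a variant of the classical instability example [17].

**Proposition 4.2.** Whenever $\gamma^2C>1$, there is a problem with $d=d_uP^\pi\le Cd_u$ and $\mathcal F=\{V^\pi,f\}$, where $\mathbb E_{d_u}f<\mathbb E_{d_u}V^\pi$, such that $f$ is a fixed point of (1) for every $\alpha\ge0$. This holds whether (1) is minimized over $\mathcal F$ or over its convex hull.

On the same problem, the gap in Theorem 3.2 tends to zero.

## 5 Examples

Throughout this section, Assumption 2.1 holds with $B\ge2$ and $|\Pi|,|\mathcal F|\le2^m$. We take $\rho=d_u$ and write $\tau=\min(1,BH^2m/n)$.

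### 5.1 Bounded Mean Penalty

**Theorem 5.1.** Let $\gamma\ge1/2$, $0<\kappa\le1$ and $A=\min(1,\kappa H^2)$. Over problems with $\chi^2(d_uP^\pi\|d_u)\le\kappa$ for all $\pi\in\Pi$, the minimax gap is
$$
\varepsilon^*\ \asymp\ \sqrt\tau+\frac{A}{\big[\log_2(2+\kappa/\tau)\big]^{\log_2(1/\gamma)}},
$$
with universal constants. Moreover:

(a) For $90A\le\varepsilon\le1$, gap $\varepsilon$ is attainable with $n=O(BH^2m/\varepsilon^2)$.

(b) For $\varepsilon\le2^{-15}A$, estimating one policy's value within $\varepsilon$, with probability above $3/4$ on every problem, requires $n\ge2^{2^H}$. This holds even with $|\mathcal F|=2$ and known dynamics.

### 5.2 Bounded Ratios and Gaussian Shifts

**Corollary 5.2.** Fix $\gamma$, and fix $C>1$ or $\zeta>0$. As $\tau\to0$, the minimax gap has the following order, with constants depending on these parameters.

| Condition on every $d=d_uP^\pi$, $\pi\in\Pi$ | Minimax gap |
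|---|---|
| $d\le Cd_u$ with $\gamma^2C<1$ | $\sqrt\tau$ |
| $d\le Cd_u$ with $\gamma^2C=1$ | $\sqrt{\tau\ln(1/\tau)}$ |
| $d\le Cd_u$ with $\gamma^2C>1$ | $\tau^{\ln(1/\gamma)/\ln C}$ |
| Lorenz curve at most that of $N(\zeta,1)$ against $N(0,1)$ | $\gamma^{\sqrt{2\ln(1/\tau)}/\zeta}$ |

Thus $\gamma^2C=1$ is where the parametric rate ends, while polynomial rates persist for every finite $C$.

## 6 Related work

**Conservative Value Estimation:** CQL [2], COMBO [3] and CSVE [1] obtain conservatism through penalties. Taking the lowest value over a confidence set follows Xie et al. [12]. Building that set from weighted Bellman residuals follows Zanette and Wainwright [13].

**One-Step Distribution Shift:** Wang et al. [4], L. Chen et al. [5] and Perdomo et al. [6] study linear methods under low distribution shift. Their conditions concern feature covariances and are weaker than a bound on $d/d_u$. Their impossibility results therefore do not conflict with Theorem 3.2.

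**Realizability without Completeness:** Realizability and concentrability alone do not give polynomial sample complexity [7]. Pairwise tournaments are due to Xie and Jiang [8]. Jia et al. [9] show that an aggregated concentrability coefficient $\bar C$ governs finite-horizon evaluation. Their upper bound has rate $n^{-1/4}$ at fixed $\bar C$, and their lower bound is $\tilde\Omega(\bar C/\varepsilon)$ samples.

The closest estimators are those of Liu et al. [10] and van der Laan et al. [11]. They test residuals against the candidates or their differences, and [11] also uses a quadratic penalty. Their guarantees require invertibility, coercivity or occupancy weighting. Our additions are the use of monotone functions of the rank of the difference, and Lemma 4.1, which makes these tests minimax optimal for every one-step profile.

**Theoretical Tools:** Iterating a trade-off curve is the group privacy calculation of Dong et al. [14]. Formula (3) is a form of Holmstedt's expression for the K-functional between $L^1$ and $L^2$ [15]. A similar split between rare and common actions governs off-policy evaluation in bandits [16]. The lower bound uses the standard methods of Le Cam and Assouad.

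## 7 Conclusions

Under Assumption 2.1, the iterated Lorenz curve of the one-step ratio determines, up to universal constants, how tight a conservative state value estimate can be in the worst case. A rank test attains this limit.

Particular dynamics can be much easier than the worst case with the same ratio. Our upper bound needs exact realizability and enumerates pairs of candidates. Misspecified classes, and the exact horizon factor under the scaling of Remark 3, are not settled here.

## A Proofs

**Notation.** We write $\mathcal K$ for $\mathcal K(\tau)$ and $P$ for $P^\pi$ when these are clear. Every profile is absolutely continuous and satisfies $\Lambda(q)\ge q$. Concavity gives $\tau g(q)\le G(\tau)$ for $q\ge\tau$.

**Lemma A.1.** The function $\mathcal K(\tau)$ is nondecreasing, and $\mathcal K(\tau)/\sqrt\tau$ is nonincreasing. For $\tau\le1$, we have $\max(G(\tau),\sqrt\tau)\le\mathcal K\le1$, and there is a nonincreasing $u:[0,1]\to[0,1]$ with
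$$
\int_0^1u^2=\tau,\qquad\int_0^1gu=\mathcal K.
$$

*Proof.* The function $\mathcal K^2$ is locally absolutely continuous on $(0,1]$. Almost everywhere,
$$
(\mathcal K^2)'=2Gg-\tau g^2+\int_\tau^1g^2\ge0,\qquad(\mathcal K^2/\tau)'=-(g-G/\tau)^2\le0.
$$
Together with $\mathcal K(1)=1$ and (3), this gives the inequalities. Take $u=G(\tau)/\mathcal K$ on $[0,\tau]$ and $u=\tau g/\mathcal K$ on $(\tau,1]$. Both integrals follow from (3). ∎

The set $\{u>t\}$ is an initial interval, of length $p_u(t)\le\tau/t^2$. Hence, for every $q\in(0,1]$,
$$
\mathcal K=\int_0^1G(p_u(t))\,dt,\qquad\int_0^1p_u\le\sqrt\tau,\qquad p_u(t)\le q\ \text{ for }t\ge\sqrt{\tau/q}.\tag{6}
$$

**Proof of Theorem 3.1 and Theorem 3.4(b):**

*Dynamics.* States are pairs $(x,y)\in[0,1]\times\{1,\dots,m\}$, and $d_u$ is uniform. Under $\rho$, the label $y$ is uniform and $x$ is independent with distribution function $\Lambda_0$. The actions are $-1,0,1$, with $\pi_\beta(1|s)=\pi_\beta(-1|s)=1/B$.

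Every action keeps $y$ and moves $x$ to
$$
T(x)=\min\{q:\Lambda(q)\ge x\}.
$$
We have $T(x)\le q$ exactly when $x\le\Lambda(q)$. So $d_uP^\pi$ has the nonincreasing density $\Lambda'(x)$, and its Lorenz curve is $\Lambda$.

Under $\rho$, the coordinate $x_t=T^t(x_0)$ has distribution function $\Lambda_0\circ\Lambda^t$. With $u$ from Lemma A.1, this gives
$$
\sum_{t\ge0}\gamma^t\,\mathbb E\,u(x_t)=H\int_0^1gu=H\mathcal K.\tag{7}
$$

*Rewards.* In problem $\theta\in\{\pm1\}^m$, the reward is $\pm1$ with mean $\theta_y\,a\,u(x)/(4H)$. For $\sigma\in\{\pm1\}^m$, the policy $\pi_\sigma$ plays $\sigma_y$. Its value is $\theta_y\sigma_y\psi(x)$, where
$$
\psi(x)=\frac1{4H}\sum_{t\ge0}\gamma^tu(T^tx)\in[0,1/4].
$$
Thus $\Pi=\{\pi_\sigma\}$ and $\mathcal F=\{(x,y)\mapsto\sigma_y\psi(x)\}$ satisfy Assumption 2.1.

For any Markov policy, $J_\theta(\pi)=m^{-1}\sum_y\theta_yz_y(\pi)$, where
$$
z_y(\pi)=\frac1{4H}\,\mathbb E\Big[\sum_t\gamma^ta_tu(x_t)\,\Big|\,y\Big]
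$$
does not depend on $\theta$. By (7), $|z_y|\le\mathcal K/4$ and $J_\theta(\pi_\theta)=\mathcal K/4$.

*Information.* For $0\le\eta\le1/4$, the KL divergence between random signs with means $\eta$ and $-\eta$ is $\eta\ln\frac{1+\eta}{1-\eta}\le4\eta^2$. If two problems differ in one coordinate of $\theta$, their datasets therefore have divergence at most
$$
n\cdot\frac2{Bm}\cdot\frac{4\tau}{16H^2}\le\frac12.
$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

*Regret.* Draw $\theta$ uniformly, and pair problems that differ only in coordinate $y$. Since $z_y$ ranges over an interval of length $\mathcal K/2$,
$$
\mathbb E[\theta_yz_y(\hat\pi)]\le\tfrac12\cdot\tfrac{\mathcal K}2\cdot\tfrac12=\mathcal K/8.
$$
The regret thus has mean at least $\mathcal K/8$ and lies in $[0,\mathcal K/2]$. It is at least $\mathcal K/16$ with probability at least $(\frac18-\frac1{16})/(\frac12-\frac1{16})=\frac17$. This proves Theorem 3.4(b).

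*Evaluation.* Whenever the statement in Theorem 3.1(a) holds, a maximizer of $\hat J$ has regret below $\mathcal K/16$. This proves (a).

For (b), the two possible values of $J(\pi)$ are $\pm\mathcal K/4$. An error below $\mathcal K/4$ identifies $\theta$. Every test errs with probability at least $(1-\frac12)/2$ under one of the two problems. ∎

**Proof of Remarks 1–3:** For Remark 1, take $m=1$ and choose $q$ with $\Lambda^{k-1}(q)=1/(2n)$. Use the deterministic reward $\theta a\,\mathbf 1\{x\le q\}/H$. With probability at least $1/2$, no dataset state has $x\le1/(2n)$, and then all rewards in all $k$-step rollouts vanish. The two possible values are $\pm G(q)$, and (2) gives $G(q)\ge\gamma^{k-1}G(1/(2n))$.

For Remark 2, give each of the actions $\pm1$ the behavior probability $1/\max\{B,2\Lambda'(T(x))\}$. This equals $1/B$ when $\Lambda'\le B/2$. The next states produced by these actions have sub-density $2\Lambda'/\max(B,2\Lambda')\le1$. Let action $0$ redraw $x$ from the normalized remainder. Then $d_u$ is stationary under $\pi_\beta$.

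The values of policies in $\Pi$ are unchanged, and Theorem 3.1 uses only these. The divergence bound still holds, also along a stationary trajectory. Indeed, the law of the states and actions does not depend on $\theta$, and the rewards are conditionally independent.

For Remark 3, use rewards $\pm1/H$ with mean $\theta_yau(x)/(4H)$. The divergence bound becomes $n\tau/(2Bm)$. Lemma A.1 gives $\mathcal K(H^2\tau)\le H\mathcal K(\tau)$. ∎

**Proof of Lemma 4.1:** Put $W(q)=\int_0^qw$ and $\eta=\int_0^1(g-w)$. The function $X=G-W$ is nondecreasing and at most $\eta$. By (2) and $\Lambda(q)\ge q$,
$$
W-\gamma W\circ\Lambda=(1-\gamma)\Lambda_0-X+\gamma X\circ\Lambda\ \ge\ (1-\gamma)(\Lambda_0-\eta).\tag{8}
$$
Let $h=\Delta+2\in[0,4]$ and $p(t)=d_u(h>t)$. The layer-cake formula gives
$$
I(h)=\int_0^4W(p(t))\,dt,\qquad\mathbb E_\rho h\le\int_0^4\Lambda_0(p(t))\,dt.
$$

Draw $s\sim d_u$, and let $U$ be the upper-tail rank of $Ph(s)$, with ties randomized. Then $U$ is uniform on $[0,1]$ and $I(Ph)=\mathbb E[w(U)Ph(s)]$.

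For any random variable $Y\in[0,1]$ with mean $\bar y$, monotonicity of $w$ gives
$$
(w(U)-w(\bar y))(Y-\mathbf 1\{U\le\bar y\})\le0.
$$
Taking expectations yields $\mathbb E[w(U)Y]\le W(\bar y)$. Apply this to $Y=(P\mathbf 1\{h>t\})(s)$, whose mean is at most $\Lambda(p(t))$, and integrate over $t$:
$$
I(Ph)\le\int_0^4W(\Lambda(p(t)))\,dt.
$$

Integrating (8) at $q=p(t)$ now gives $I(h)-\gamma I(Ph)\ge(1-\gamma)(\mathbb E_\rho h-4\eta)$. Adding $2$ to a function raises $I$ by $2(1-\eta)$. Hence
$$
I(\Delta)-\gamma I(P\Delta)\ge(1-\gamma)(\mathbb E_\rho\Delta-2\eta).\qquad∎
$$

We need two concentration lemmas. The first handles all monotone weights at once.

**Lemma A.2.** Let $B\ge1$. Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\mathbb Ee^{b\xi_i}\le e^{9Bb^2}$ for $0\le b\le1/(3B)$. Then
$$
\mathbb E\exp\Big(\max_{v\in\mathcal W}\sum_i(v_i\xi_i-72Bv_i^2)\Big)\le(4n)^4.
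$$

*Proof.* Let $N=\lfloor\log_2n\rfloor+1$. For $0\le j<N$, let $M_j\ge0$ be the largest partial sum in the block $\{i\le n:2^j\le i<2^{j+1}\}$, including the empty sum. Apply Doob's $L^2$ inequality to the exponential of $b/2$ times the partial sums. This gives $\mathbb Ee^{bM_j}\le4\exp(9B2^jb^2)$.

Given $v\in\mathcal W$, round $v_{2^j}$ up to $b_j\in\{2^{-k}/(3B):0\le k<N\}$. Summation by parts gives $\sum_iv_i\xi_i\le\sum_jb_jM_j$.

We have $b_j^2\le4v_{2^j}^2+4^{1-N}/(9B^2)$, and monotonicity gives $\sum_j2^jv_{2^j}^2\le2\|v\|^2$. Hence $9B\sum_j2^jb_j^2\le72B\|v\|^2+2$. The maximum in the lemma is therefore at most
$$
2+\max_b\sum_j\big(b_jM_j-9B2^jb_j^2\big).
$$
There are at most $\binom{2N-1}N\le4^N$ nonincreasing sequences $b$. By independence of the blocks, the exponential of each sum has mean at most $4^N$. The total is at most $e^216^N\le(4n)^4$. ∎

For $\tau=BH^2\ell/n<1$, the weights in (5) satisfy
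$$
\|w\|_\infty\le\frac{\mathcal K}\tau,\qquad n\sum_iw_i^2\le\|w\|_2^2\le\frac{\mathcal K^2}\tau,\qquad\int_0^1(g-w)\le G(\tau)\le\mathcal K.\tag{9}
$$

**Lemma A.3.** For these weights and a fixed $h:\mathcal S\to[-2,2]$, let $\hat I(h)=\sum_iw_ih_{[i]}$, where $h_{[1]}\ge\dots\ge h_{[n]}$ are the sorted values $h(s_i)$. With probability at least $1-2e^{-\ell}$, we have $|\hat I(h)-I(h)|\le8\mathcal K/H$.

*Proof.* Let $p(t)=d_u(h>t)$, and let $\hat p(t)$ be its empirical version. With $W(q)=\int_0^qw$,
$$
\hat I(h)-I(h)=\int_{-2}^2\big(W(\hat p(t))-W(p(t))\big)\,dt.
$$
Since $W$ is concave and nondecreasing with $W(0)=0$, the integrand is at most $|Z_t|$ in absolute value, where $Z_t=(W(p)/p)(\hat p-p)$. If $p=0$, then $\hat p=0$ almost surely, and we set $Z_t=0$.

The variable $Z_t$ is a sum of independent centered terms. By (9), each is bounded by $\mathcal K/(n\tau)$. By Cauchy–Schwarz, their total variance is at most $W(p)^2/(np)\le\mathcal K^2/(n\tau)$.

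Take $b=H\ell/\mathcal K$, so that $b\mathcal K/(n\tau)\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{b|Z_t|}\le2e^{\ell}$. Jensen's inequality over $t$ then gives $\mathbb Ee^{b|\hat I-I|/4}\le2e^\ell$. Markov's inequality at level $e^{2\ell}$ finishes the proof. ∎

**Proof of Theorem 3.2:** Fix $\pi$ and $f$, and put $\Delta=V^\pi-f$. Given the states $s_1,\dots,s_n$, every sorting order is fixed and the $\xi_i$ are independent. They satisfy
$$
\mu_i:=\mathbb E[\xi_i|s_i]=(\Delta-\gamma P\Delta)(s_i),\qquad|\xi_i|\le3B,\qquad\mathbb E[\xi_i^2|s_i]\le9B.
$$
We use nothing else about them. This also proves Remark 4, with $\xi_i=r_i+\gamma\mathbb E_{a\sim\pi}f(s_i',a)-f(s_i,a_i)$. For $|b|\le1/(3B)$,
$$
\mathbb E[e^{b\xi_i}|s_i]\le\exp(b\mu_i+9Bb^2).\tag{10}
$$
When $\tau<1$, (9) gives $v_1^\pi\le1/(9BH)$ and $B\|v^\pi\|^2\le\ell/81$. In particular, $v^\pi\in\mathcal W$.

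*Conservatism.* If $f=V^\pi$, all $\mu_i$ vanish. For each rival, the score exceeds $\ell$ with probability at most $e^{-\ell_0}$. This follows from (10) for known profiles and from Lemma A.2 for unknown ones. Outside an event of probability $|\Pi||\mathcal F|e^{-\ell_0}$, every $V^\pi$ is accepted for its policy, and so $\hat J\le J$.

*Tightness.* If $\tau\ge1$, the bound is trivial. Otherwise fix $\pi\in\Pi_0$ and $f\in\mathcal F$, and sort by $\Delta$. By (10), with probability at least $1-e^{-\ell}$,
$$
\sum_iv_i^\pi\mu_{(i)}\le\sum_iv_i^\pi\xi_{(i)}+9B\|v^\pi\|^2+\ell.
$$
Suppose that $f$ is accepted. Its score against $V^\pi$ is at most $\ell$, so the right side is at most $2\ell+81B\|v^\pi\|^2\le3\ell$. Thus $\sum_iw_i\mu_{(i)}\le27\mathcal K/H$.

Since the order sorts $\Delta$, we have $\sum_iw_i\Delta(s_{(i)})=\hat I(\Delta)$. The rearrangement inequality gives $\sum_iw_iP\Delta(s_{(i)})\le\hat I(P\Delta)$. Therefore
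$$
\hat I(\Delta)-\gamma\hat I(P\Delta)\le27\mathcal K/H.
$$
Apply Lemma A.3 to $\Delta$ and $P\Delta$. Outside a further event of probability $4e^{-\ell}$, we get $I(\Delta)-\gamma I(P\Delta)\le43\mathcal K/H$. Lemma 4.1 and (9) give $\mathbb E_\rho\Delta\le45\mathcal K$.

A union bound over $\pi$ and $f$ bounds the total failure probability by $6|\Pi||\mathcal F|e^{-\ell_0}=\delta$. ∎

**Proof of Corollary 3.3 and Theorem 3.4(a):** The lower bound is Theorem 3.1(a), since $6/7<0.9$. For the upper bound, take $\delta=0.1$. Then $\ell_0\le6m$, and Lemma A.1 gives the constant $45\sqrt6<111$.

For Theorem 3.4(a), use $J(\hat\pi)\ge\hat J(\hat\pi)\ge\hat J(\pi)$. ∎

**Proof of Proposition 4.2:** Take one action, zero rewards, $d_u$ uniform on $[0,1]$, and the transition $x\mapsto x/C$. Then $V^\pi=0$ and $d\le Cd_u$. For $0<\eta<1/C$, let $\phi(x)=\min(1,\sqrt{\eta/x})$ and $f=-\phi$. In $L^2(d_u)$,
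$$
\|\phi\|^2=\eta\big(1+\ln(1/\eta)\big),\qquad\langle\phi,P\phi\rangle\ge\sqrt C\,\eta\ln\frac1{C\eta}.
$$
Since $\gamma\sqrt C>1$, we have $\gamma\langle\phi,P\phi\rangle>\|\phi\|^2$ for small $\eta$. Also $\mathbb E_d\phi\ge\mathbb E_{d_u}\phi$, because $\phi$ is nonincreasing.

With $\hat V^k=f$ and $V=-c\phi$, the objective in (1) is a convex quadratic in $c$. Its unconstrained minimizer is
$$
c=\frac{\gamma\langle\phi,P\phi\rangle+\alpha(\mathbb E_d\phi-\mathbb E_{d_u}\phi)}{\|\phi\|^2}>1.
$$
Its minimizer over $[0,1]$, or over $\{0,1\}$, is therefore $c=1$. ∎

**Proof of Theorem 5.1:** Let $R=\log_2(2+\kappa/\tau)\ge1$ and $\omega=\log_2(1/\gamma)\le1$. Note that $\gamma^{\log_2R}=R^{-\omega}$ and $\kappa\le A$.

*Upper bound.* By Cauchy–Schwarz, every $d$ in the class satisfies $d\preceq\Lambda$ for
$$
\Lambda(q)=\min(1,q+\sqrt{\kappa q}).
$$
Since $\sqrt{\Lambda(q)}\le\sqrt q+\sqrt\kappa/2$, we have $\Lambda^t(q)\le2q+\kappa t^2/2$. Using $(1-\gamma)\sum_t\gamma^tt^2\le2H^2$ and $G\le1$, and then (6), we obtain
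$$
G(q)\le2q+A,\qquad\mathcal K\le2\sqrt\tau+A.\tag{11}
$$
With Theorem 3.2, this proves (a).

Let $q_k=4\kappa\,4^{-2^k}$. Then $q_0=\kappa$ and $\Lambda(q_{k+1})\le2\sqrt{\kappa q_{k+1}}=q_k$. Iterating (2), and using $\gamma\ge1/2$, gives
$$
G(q_k)\le\gamma^k\Big(G(\kappa)+\sum_{j\ge1}2^jq_j\Big)\le\gamma^k(3A+\kappa)\le4A\gamma^k.
$$
Split the integral in (6) at $t=\sqrt{\tau/q_k}$, and use (11) below that point:
$$
\mathcal K\le2\sqrt\tau+A\sqrt{\tau/q_k}+4A\gamma^k.
$$

If $R>4$, take $k=\lfloor\log_2R\rfloor-2$. Then $\gamma^k\le8R^{-\omega}$ and $q_k\ge4\kappa2^{-R/2}$. Since $\kappa/\tau\ge2^{R-1}$, we get $\sqrt{\tau/q_k}\le2^{-R/4-1/2}\le2/R\le2R^{-\omega}$. Thus
$$
\mathcal K\le2\sqrt\tau+34AR^{-\omega}.
$$
If $R\le4$, the same bound follows from (11). Corollary 3.3 gives the upper bound on $\varepsilon^*$.

*A hard profile.* We obtain a profile from an auxiliary Markov chain. Set
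$$
L=\lfloor\min(H,\kappa^{-1/2})\rfloor,\qquad c=\frac\kappa{20L},\qquad z_k=2^{1-k-2^k}.
$$
Then $A/4\le\kappa L^2\le1$, $z_0=1$ and $z_{k-1}^2/z_k=2^{3-k}$.

The chain has a deterministic path
$$
x_L\to x_{L-1}\to\dots\to x_1\to y_1\to y_2\to\cdots
$$
and one further state $o$. Let $d_u(x_j)=cj^2$ and $d_u(y_k)=cz_k$. These masses total at most $cL^3+c\le1/10$, and $o$ receives the rest. The state $o$ moves to $x_L$ with probability $cL^2/d_u(o)$ and otherwise stays put.

For $d=d_uP$,
$$
\chi^2(d\|d_u)\le c\sum_{j=1}^{L-1}\frac{(2j+1)^2}{j^2}+c\sum_{k\ge1}\frac{z_{k-1}^2}{z_k}+\frac{c^2L^4}{d_u(o)}\le9cL+8c+2c^2L^4\le\kappa.
$$
Let $\Lambda$ now be the Lorenz curve of this $d$. Since $\chi^2=\int_0^1(\Lambda'-1)^2$, the problems of Theorem 3.1 for this profile belong to our class.

For $h:\mathcal S\to[0,1]$, the layer-cake formula and Jensen's inequality give $\mathbb E_dh\le\Lambda(\mathbb E_{d_u}h)$. By induction, $d_uP^t(E)\le\Lambda^t(d_u(E))$ for every set $E$.

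Take $k=\lfloor\log_2R\rfloor+1$ and $E=\{y_i:i\ge k\}$. Then $d_u(E)\le2cz_k\le\kappa2^{-R}\le\tau$. For $t\ge L+k$, all mass that started on the states $x_j$ lies in $E$. That mass is at least $cL^3/3\ge A/240$. Since $\gamma^L\ge\gamma^H\ge1/4$,
$$
\mathcal K\ge G(\tau)\ge\gamma^{L+k}\frac A{240}\ge\frac{AR^{-\omega}}{1920}.\tag{12}
$$
Together with $\mathcal K\ge\sqrt\tau$ and Theorem 3.1(a), this gives the lower bound on $\varepsilon^*$.

*Part (b).* Take $m=1$. By Theorem 3.1(b), success requires $\mathcal K/4\le\varepsilon\le2^{-15}A$. By (12), this forces $R^\omega\ge4$.

Convexity of $-\log_2\gamma$ on $[1/2,1]$ gives $\omega\le2/H$, so $R\ge2^H$. Thus $\kappa/\tau\ge2^{2^H}-2\ge14$. It follows that $\tau<1$ and
$$
n=BH^2/\tau\ge8\big(2^{2^H}-2\big)\ge2^{2^H}.\qquad∎
$$

**Proof of Corollary 5.2:** By Theorems 3.1 and 3.2, it suffices to compute $\mathcal K$.

For $\Lambda(q)=\min(Cq,1)$,
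$$
g(q)=(1-\gamma)\sum_{t\ge0}(\gamma C)^t\,\mathbf 1\{q<C^{-t}\}.
$$
If $\gamma^2C<1$, then $\|g\|_2\le(1-\gamma)/(1-\gamma\sqrt C)$, and Lemma A.1 gives $\sqrt\tau\le\mathcal K\le\|g\|_2\sqrt\tau$. Otherwise $\gamma C>1$, and the last nonzero term dominates the sum. Then $g(q)\asymp q^{\nu-1}$ with $\nu=\ln(1/\gamma)/\ln C\le1/2$. Substituting into (3) gives the second and third rows.

For the last row, $\Lambda(q)=\Phi(\Phi^{-1}(q)+\zeta)$, where $\Phi$ is the standard normal distribution function. Let $q=\Phi(-z)$ with $z\ge0$, and let $Z$ be standard normal. Then
$$
G(q)=(1-\gamma)\sum_{t\ge0}\gamma^t\Phi(t\zeta-z)=\mathbb E\,\gamma^{\max(0,\lceil(z+Z)/\zeta\rceil)}.
$$
This lies between $\frac12\gamma^{z/\zeta+1}$ and $\gamma^{z/\zeta}\,\mathbb E\gamma^{Z/\zeta}$. Since $z=\sqrt{2\ln(1/q)}+o(1)$ as $q\to0$, we get $G(q)\asymp\gamma^{\sqrt{2\ln(1/q)}/\zeta}$.

By Lemma A.1 and (6), $G(\tau)\le\mathcal K\le G(q)+\sqrt{\tau/q}$. Choose $q=\tau/G(\tau)^2$. Then $\sqrt{\ln(1/q)}=\sqrt{\ln(1/\tau)}-O(1)$, so $G(q)\asymp G(\tau)$ and $\mathcal K\asymp G(\tau)$. ∎
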